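# Hierarchical Split Federated Learning: The Critical Aggregation Interval at Regular Minima of ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical split federated learning (HSFL) spreads a neural network over several computing tiers and aggregates each tier at its own interval. Existing bounds suggest that a smaller learning rate can offset any interval, but they assume global constants that ReLU networks do not have. In this paper, we study plain mini-batch HSFL near a local minimum that is smooth, nondegenerate up to rescaling, and has nonzero gradient noise. We show that each parameter block has a critical interval $I^*=1+\sigma^2/(N\zeta^2)$, independent of the learning rate. Here $N$ is the number of clients, $\sigma^2$ is the block's mini-batch variance, and $\zeta^2$ is its gradient dissimilarity within its tier. If every block is below its critical interval, HSFL stays near the minimum for exponentially many rounds, uniformly over all rescalings and small effective learning rates. If one rescalable block is above it, some runs with arbitrarily small effective learning rate incur a fixed excess loss within polynomially many rounds. For fully connected ReLU networks with biases, hidden widths at least two, and the last two layers in the top tier, these runs use a single learning rate. We also give a condition for failure from every rescaling, and a rescaling step that restores stability at every interval.

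## I. Introduction

Training on data held by edge devices is limited by the memory and computing power of those devices. Split federated learning [2] eases this limit by moving most layers to a server. Lin *et al.* [1] extend it to multi-tier systems. In their HSFL framework, tier $m$ hosts one sub-model, whose copies are averaged every $I_m$ rounds. Aggregation is expensive, so a central design question is how large each $I_m$ may be.

The bound in [1] charges tier $m$ an error proportional to $\beta^2\gamma^2I_m^2$, where $\beta$ is a global smoothness constant and $\gamma$ is the learning rate. This suggests that every interval is acceptable for small $\gamma$, and that one tier can make up for another.

A ReLU network, however, has no global $\beta$. Multiplying the incoming weights of a neuron by a constant and dividing its outgoing weights by the same constant preserves the loss, while making the curvature arbitrarily large. The bound is therefore informative only if training keeps the scales of the weights under control. Two effects act on these scales.

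- **Impact of mini-batch noise.** Noise increases the squared norm of a block, at a rate proportional to $\gamma^2\sigma^2/N$.
- **Impact of model aggregation (MA).** Averaging copies that have drifted apart decreases it, at a net rate proportional to $\gamma^2(I_m-1)\zeta^2$.

Both effects have order $\gamma^2$, so lowering the learning rate does not change which is larger. We prove that this comparison decides long-run stability. All results concern plain mini-batch updates near a smooth local minimum that is nondegenerate up to rescaling and has nonzero gradient noise. Our contributions are as follows.

- If every block satisfies $I<1+\sigma^2/(N\zeta^2)$, we prove stability for exponentially many rounds. The result allows any number of tiers and any rescaling symmetry, and it is uniform over initial scales and per-block learning rates (Theorem 1).
- We prove that this threshold is exact. One rescalable block above it produces runs that start at the minimum, have arbitrarily small effective learning rate, and incur a fixed excess loss in polynomial time. In general these runs use per-block rates. For the standard ReLU networks of Sec. III, they use one rate and a suitably rescaled start (Theorem 2).
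- We give a sign condition under which every rescaling of the minimum fails (Theorem 3), and a rescaling step that removes the restriction on the intervals (Proposition 1).

Sec. II reviews related work and Sec. III describes the framework. Sec. IV presents the stability analysis, Sec. V discusses system optimization, and Sec. VI concludes. Proofs are in the Appendix.

## II. Related Work

The effect of MA has mostly been studied under global smoothness. Lin *et al.* [1] and Han *et al.* [3] derive convergence bounds for split training, and Wei and Chen [4] study its resource optimization. Glasgow *et al.* [5] and Patel *et al.* [6] sharpen the rates of local SGD. Such bounds take the smoothness constant as given, so they cannot say whether aggregation makes it grow.

A second line of work studies rescaling symmetry. Du *et al.* [7] prove that gradient flow conserves differences of squared layer norms, and Kunin *et al.* [8] describe how finite steps break such laws. Ziyin *et al.* [9] show that the noise of centralized SGD creates an equilibrium along each symmetry direction. This is the closest antecedent of Theorem 1, and the stabilizing role of noise is their idea.

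For local updates, Gu *et al.* [10] derive the slow motion of local SGD along a manifold of minima, for identically distributed clients and horizons of order $\gamma^{-2}$. Lim *et al.* [11] show by a one-round backward error analysis that FedAvg implicitly rewards gradient dispersion, which is the effect behind our negative term. Saunshi *et al.* [12] show that the averaging step of Reptile makes one layer of a linear network grow without bound. These works do not identify a critical interval, and their results do not cover exponential horizons uniformly over the scales.

## III. HSFL Framework

### A. System Model

There are $N$ clients with losses $f_n$, and the objective is $f=\frac1N\sum_n f_n$. Each of the $M$ tiers partitions the clients into groups, one per computing entity. The top tier has a single group, and we set $I_M=1$.

The parameters are divided into blocks $w_b$, $b\in\mathcal B$, each contained in one tier. We write $I_b$ for the interval of that tier. For a family of vectors indexed by clients, $\Pi_b$ replaces each vector by the average over its group in that tier.

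All clients start from $w^0$. In round $t$, client $n$ obtains a stochastic gradient $g_n^t=g_n(w_n^t;\xi_n^t)$, with samples independent across clients and rounds. The update is

$$w_{n,b}^{t+1}=w_{n,b}^t-\gamma_b(\Pi_bg_b^t)_n .$$

If $I_b$ divides $t+1$, block $b$ is then averaged over all clients. With $\gamma_b=\gamma$, this is the algorithm of [1] with fixed cuts and intervals.

Bars denote averages over clients, so the aggregated model satisfies $\bar w_b^{t+1}=\bar w_b^t-\gamma_b\bar g_b^t$. A *period* consists of $P=\operatorname{lcm}(I_1,\dots,I_M)$ rounds. All clients hold the same model at the start of a period.

### B. Rescaling Symmetry

For $s\in\mathbb R^{\mathcal B}$, let $e^sw=(e^{s_b}w_b)_b$. The symmetries of the network form a nonzero subspace $\mathcal S\subseteq\mathbb R^{\mathcal B}$. We call $e^sw$, $s\in\mathcal S$, a *rescaling* of $w$.

For a feedforward ReLU network, form a directed graph with one node per hidden neuron and one *ground* node, which stands for the inputs, the outputs and the constant input. The block of an edge $i\to j$ consists of all parameters connecting $i$ to $j$. Then $\mathcal S$ consists of the vectors $s_{i\to j}=\psi_j-\psi_i$, where $\psi$ is any function on the nodes.

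We call a ReLU network *standard* if it is fully connected with biases, every hidden layer has at least two neurons, and the top tier hosts at least the last two layers of weights and biases. The depth and the other cuts are arbitrary.

A learning rate is meaningful only relative to the scale of the weights. We therefore define the *effective learning rates*

$$\eta_b^t=\frac{\gamma_b}{\|\bar w_b^t\|^2},\qquad \eta^t=\max_b\eta_b^t,\qquad q_b^t=\frac1{\eta_b^t}.$$

## IV. Stability Analysis of the HSFL Framework

**Assumption 1** (*Symmetry*). For all $s\in\mathcal S$, $n$, $w$ and $\xi$,

$$f_n(e^sw)=f_n(w),\qquad g_n(e^sw;\xi)=e^{-s}g_n(w;\xi),\qquad \sum_bs_b\langle g_{n,b}(w;\xi),w_b\rangle=0 .$$

Backpropagation in a ReLU network satisfies these identities. At a point $w^*$, define

$$\sigma_b^2=\frac1N\sum_n\mathbb E\|g_{n,b}(w^*;\xi)-\nabla_bf_n(w^*)\|^2,$$

$$\zeta_b^2=\frac1N\sum_n\|(\Pi_b\nabla_bf_\cdot(w^*))_n-\nabla_bf(w^*)\|^2 .$$

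**Assumption 2** (*Regular minimum*). For every $b$, $w_b^*\ne0$ and $\sigma_b>0$. Near $w^*$, each $f_n$ is $C^2$, and the stochastic gradients are unbiased and uniformly bounded, with continuous block variances. Moreover, $\nabla f(w^*)=0$, and $\nabla^2f(w^*)$ is positive semidefinite with kernel $\{(s_bw_b^*)_b:s\in\mathcal S\}$.

For example, take a ReLU teacher with nonzero blocks and a finite input set shared by all clients. Suppose that no pre-activation vanishes and that the output Jacobian has only the rescalings in its kernel. Add bounded zero-mean label noise of positive variance, and client offsets that sum to zero. The teacher then satisfies Assumption 2 for the squared loss.

Write $f^*=f(w^*)$. The *critical interval* of block $b$ is

$$I_b^*=1+\frac{\sigma_b^2}{N\zeta_b^2},\tag{1}$$

with $I_b^*=\infty$ when $\zeta_b=0$, as in the top tier. Put

$$a_b=\|w_b^*\|^2\Big(\frac{\sigma_b^2}{N}-(I_b-1)\zeta_b^2\Big).$$

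Block $b$ is *subcritical* if $a_b>0$, that is, $I_b<I_b^*$. It is *supercritical* if $a_b<0$.

Assumptions 1 and 2 hold throughout. Constants may depend on the losses, the sampling, $w^*$, the groups and the intervals. They never depend on the learning rates, the starting point or the horizon.

The analysis starts from an exact identity. Let $d_{n,b}^t=(\Pi_bg_b^t)_n-\bar g_b^t$, and let $\langle d_b^t,d_b^{t'}\rangle$ denote the inner product averaged over clients.

**Lemma 1.** *For every $s\in\mathcal S$,*

$$\langle s,q^{t+1}-q^t\rangle=\sum_bs_b\gamma_b\Big(\|\bar g_b^t\|^2-2\sum_{t'=t-(t\bmod I_b)}^{t-1}\langle d_b^t,d_b^{t'}\rangle\Big).\tag{2}$$

*Proof.* See Appendix A. ∎

**Theorem 1** (*Stability below the threshold*). *Suppose every block is subcritical. There are a rescaling-invariant neighborhood $\mathcal U$ of $w^*$ and constants $c,C,\varepsilon_1>0$ with the following property. Let $0<\varepsilon\le\varepsilon_1$, and let $w^0\in\mathcal U$ satisfy $f(w^0)\le f^*+\varepsilon$. For all positive learning rates and all $T\ge1$,*

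$$\Pr\big[f(\bar w^t)\le f^*+4\varepsilon\ \text{ and }\ \eta^t\le C\eta^0\ \text{ for all }t\le T\big]\ \ge\ 1-CTe^{-c\varepsilon/\eta^0}.\tag{3}$$

*Proof.* See Appendix D. ∎

For a ReLU network with one learning rate, started at a rescaling of $w^*$, the quantity $\eta^0$ is comparable to $\gamma\|\nabla^2f(w^0)\|$. Theorem 1 thus says that a step size that is small for the *initial* curvature stays small, however unbalanced the start is.

**Theorem 2** (*Instability above the threshold*). *Suppose some block $b$ is supercritical, and $s_b\neq0$ for some $s\in\mathcal S$. For every $\alpha\in(0,1)$ there are $\varepsilon_0,\kappa>0$ such that, for every sufficiently small prescribed value of $\eta^0$, some run started at a rescaling of $w^*$ satisfies*

$$\Pr\big[f(\bar w^t)\ge f^*+\varepsilon_0\ \text{ for some }t\le(\eta^0)^{-\kappa}\big]\ge1-\alpha.\tag{4}$$

*(a) In general, the run can start at $w^*$ and use per-block learning rates.*

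*(b) For a standard network, the run can use one learning rate and start at a rescaling that depends on $\eta^0$.*

*Proof.* See Appendix E. ∎

For small $\eta^0$ and $4\varepsilon<\varepsilon_0$, (3) and (4) are incompatible. This gives an exact criterion.

**Corollary 1.** *Consider a standard network trained with one learning rate, and suppose $I_b\ne I_b^*$ for all $b$. The guarantee of Theorem 1 holds if and only if*

$$I_m<\min_{b\text{ in tier }m}\Big(1+\frac{\sigma_b^2}{N\zeta_b^2}\Big)\qquad\text{for every }m<M.\tag{5}$$

Theorem 2 selects an unfavorable run. Under a stronger sign condition, no selection is needed.

**Theorem 3** (*Failure from every rescaling*). *Suppose $\mathcal S$ contains no nonzero nonnegative vector, and some $s\in\mathcal S\setminus\{0\}$ has $s_ba_b<0$ whenever $s_b\neq0$. For every $\alpha\in(0,1)$ there are $\varepsilon_0,\kappa,\bar\eta>0$ such that every run started at a rescaling of $w^*$ with $\eta^0\le\bar\eta$ satisfies*

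$$\Pr\big[f(\bar w^t)\ge f^*+\varepsilon_0\ \text{ for some }t\le(\min_b\eta_b^0)^{-\kappa}\big]\ge1-\alpha .$$

*Proof.* See Appendix E. ∎

The first hypothesis holds for every fully connected ReLU network, since each edge lies on a ground-to-ground path along which $s$ sums to zero. The second holds if some neuron has all incoming blocks supercritical and all outgoing blocks in the top tier. For a one-hidden-layer network cut at its hidden layer, one supercritical neuron suffices.

**Insight 1.** The threshold (1) involves no learning rate and no smoothness constant. Less noise makes it more restrictive: for fixed $\zeta_b$, larger mini-batches or more clients require more frequent aggregation.

**Insight 2.** Tiers cannot compensate for one another in this guarantee. A violation of (5) in one tier remains even if all other tiers aggregate in every round.

## V. Implications for System Optimization

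Condition (5) can be added to the joint model splitting and MA problem of [1] as one upper bound per tier. For nested groups, moving a layer to a higher tier can only decrease $\zeta_b$, by Jensen's inequality. Shallower cuts therefore never lower the critical interval of any block.

The constraint can bind even for IID partitions. Suppose $S$ samples are divided uniformly at random among equal-sized clients, and a tier has $J$ equal groups. If $v_b$ is the per-sample gradient variance, then $\mathbb E\zeta_b^2=v_b(J-1)/(S-1)$. With batch size $S_0$, we have $\sigma_b^2\approx v_b/S_0$. Substituting these typical values in (1) gives

$$I^*\approx1+\frac{S}{NS_0(J-1)}.$$

The CIFAR-10 parameters of [1] give about 9 rounds for devices and 40 for edge servers. These figures indicate scale only, as we have not checked Assumption 2 for that experiment.

When (5) is too costly, the scales can be controlled directly, in the spirit of equi-normalization [13]. At the end of each period, the fed server computes

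$$s=-\operatorname{Proj}_{\mathcal S}\big(\log\|\bar w_b\|-\log\|w_b^0\|\big)_b,\tag{6}$$

and every copy of block $b$ is multiplied by $e^{s_b}$. This step preserves every client's loss and uses one scalar per block.

**Proposition 1.** *With step (6), the conclusion of Theorem 1 holds for every choice of intervals.*

*Proof.* See Appendix D. ∎

## VI. Conclusions

In this paper, we have identified the aggregation interval at which HSFL loses uniform long-run stability near a regular minimum. It is set by the ratio of mini-batch noise to gradient dissimilarity, separately for each block. The results are local and asymptotic, and we have not estimated their constants or tested them experimentally. They do not cover equality in (5), minima with vanishing noise or additional degeneracy, momentum, or weight decay.

## Appendix

Products, quotients and exponentials of vectors in $\mathbb R^{\mathcal B}$ are entrywise. Expectations over a period are conditional on its start.

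### A. Proof of Lemma 1 and One-Period Estimates

*Proof of Lemma 1.* We have $w_{n,b}^t-\bar w_b^t=-\gamma_b\sum_{t'}d_{n,b}^{t'}$, with $t'$ ranging as in (2). Each $d_b^{t'}$ is constant on groups and has mean zero. Averaging the last identity of Assumption 1 over the clients therefore gives

$$\sum_bs_b\langle\bar g_b^t,\bar w_b^t\rangle=\sum_bs_b\gamma_b\sum_{t'}\langle d_b^t,d_b^{t'}\rangle .$$

Combining this with $q_b^{t+1}-q_b^t=-2\langle\bar g_b^t,\bar w_b^t\rangle+\gamma_b\|\bar g_b^t\|^2$ proves (2). ∎

We use coordinates in which rescalings are translations. Let $\hat w_b=w_b^*/\|w_b^*\|$. When $\langle x_b,\hat w_b\rangle>0$, write

$$x_b=\|w_b^*\|e^{\ell_b}(\hat w_b+z_b^\perp),\quad z_b^\perp\perp\hat w_b,\qquad z_b=\ell_b\hat w_b+z_b^\perp .$$

Identify $s\in\mathcal S$ with $(s_b\hat w_b)_b$, and put $\rho(x)=\operatorname{dist}(z,\mathcal S)$.

In these coordinates, $f$ becomes a $C^2$ function $\tilde f(z)$ that is invariant under translation by $\mathcal S$. Its Hessian $H$ at $0$ is positive semidefinite with kernel $\mathcal S$. Thus $Q(z)=\frac12z^\top Hz$ is comparable to $\rho^2$, and $\nabla\tilde f(z)=Hz+o(\rho)$. Fix a small $\delta_0>0$ such that

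$$\tfrac23Q\le f-f^*\le\tfrac43Q\qquad\text{on }\mathcal U=\{\rho\le\delta_0\}.\tag{7}$$

**Lemma 2.** *Let a period start at $x\in\mathcal U$ with $\eta$ sufficiently small, and let $+$ mark values at its end.*

1. *Every client model and aggregated model $w$ in the period satisfies $\|w_b-x_b\|\le C\eta_b\|x_b\|$.*
2. *$z_b^+-z_b=-P\eta_bG_b$, where $\|G_b\|\le C$ and $\mathbb EG_b=(Hz)_b+o(\rho)+O(\eta)$.*
3. *$\langle s,q^+-q\rangle=P\sum_bs_b\eta_bY_b$ for all $s\in\mathcal S$, where $|Y_b|\le C$ and $\mathbb EY_b\to a_b$ uniformly as $\rho+\eta\to0$.*

*Proof.* Write $x=e^sx'$ with $s\in\mathcal S$ and $\|z(x')\|=\rho$. By Assumption 1,

$$\|x_b\|\,g_{n,b}(w;\xi)=\|x'_b\|\,g_{n,b}(e^{-s}w;\xi).$$

This normalized gradient is bounded while $e^{-s}w$ is near $w^*$. A gradient step changes $w_b/\|x_b\|$ by $\eta_b$ times an average of normalized gradients, and aggregation takes convex combinations. Induction over the $P$ rounds proves part 1.

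Put $\Delta_b=(x_b^+-x_b)/\|x_b\|$. By part 1 and local smoothness,

$$\mathbb E\Delta_b=-P\eta_b\big(\|x_b\|\nabla_bf(x)+O(\eta)\big).$$

The change of coordinates gives $z_b^+-z_b=J_b\Delta_b+O(\eta_b^2)$ and $\|x_b\|\nabla_bf(x)=J_b^\top\nabla_b\tilde f(z)$, where $J_b=\mathrm{Id}+O(\rho)$ depends only on $x$. This proves part 2.

For part 3, let $Y_b$ be $\|x_b\|^2$ times the average of the bracket in (2) over the period. It is bounded. As $\rho+\eta\to0$, independence across clients and continuity give

$$\|x_b\|^2\,\mathbb E\|\bar g_b^t\|^2\to\|w_b^*\|^2\sigma_b^2/N .$$

The conditional mean of $\|x_b\|d_b^t$, given all earlier rounds, converges uniformly to a fixed family of mean squared norm $\|w_b^*\|^2\zeta_b^2$. Conditioning twice shows that $\|x_b\|^2\,\mathbb E\langle d_b^t,d_b^{t'}\rangle\to\|w_b^*\|^2\zeta_b^2$ for $t'<t$. Finally, $t\bmod I_b$ has average $(I_b-1)/2$ over a period. ∎

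### B. A Coordinate for the Scales

Let the $k$ columns of a matrix $A$ be a basis of $\mathcal S$, and let $A_b$ denote its rows. For a positive vector $p\in\mathbb R^{\mathcal B}$, put $\Gamma(p)=A^\top\operatorname{diag}(p)A$. The following facts are classical; see [14] for part 2.

**Lemma 3.**

1. *There is a finite set $\mathcal V$ of unit vectors, independent of $p$, such that $\Gamma(p)^{-1}=\sum_{v\in\mathcal V}\omega_v(p)vv^\top$ with $0<\omega_v\le1/(v^\top\Gamma v)$. Changing every entry of $p$ by a factor in $[\Lambda^{-1},\Lambda]$ changes each $\omega_v$ by a factor in $[\Lambda^{-2k},\Lambda^{2k}]$.*
2. *The matrix $A\Gamma(p)^{-1}A^\top\operatorname{diag}(p)$ is bounded uniformly in $p$.*

*Proof.* For a set $E$ of rows, let $p_E=\prod_{b\in E}p_b$. The Cauchy–Binet formula, applied to $\det\Gamma$ and $\det(\Gamma+yy^\top)$, gives

$$\det\Gamma=\sum_{|E|=k}p_E\det(A_E)^2,\qquad y^\top\Gamma^{-1}y=\frac{\sum_{|E|=k-1}p_E\det(A_E;y^\top)^2}{\det\Gamma}.$$

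Each $\det(A_E;y^\top)$ is a fixed linear form in $y$. This yields the decomposition and its dependence on $p$. The bound on $\omega_v$ follows from $\omega_vvv^\top\preceq\Gamma^{-1}$.

The $(b,b')$ entry of the matrix in part 2 is

$$\sum_{|E|=k-1}\frac{p_Ep_{b'}\det(A_E;A_b)\det(A_E;A_{b'})}{\det\Gamma}.$$

Every nonzero term is bounded, because $p_Ep_{b'}\det(A_E;A_{b'})^2\le\det\Gamma$. ∎

Given the current vector $q$, define $\phi\in\mathbb R^k$ and $p=q^0e^{A\phi}$ by the equation $A^\top p=A^\top q$. Its unique solution is the minimizer of the strictly convex, coercive function $\sum_b(q_b^0e^{A_b\phi}-q_bA_b\phi)$. It depends smoothly on $q^0$ and $q$, and initially $\phi=0$.

**Lemma 4.** *Suppose $\rho(x),\rho(w^0)\le\delta$, with $\delta$ and $\eta$ sufficiently small. Then $p_b=q_b(1+O(\delta))$. Over a period starting at $x$,*

$$\phi^+-\phi=P\sum_{v\in\mathcal V}\tilde\omega_v\,v\sum_b(A_bv)\,\eta_bY_b,\qquad\tilde\omega_v=\omega_v(p)\big(1+O(\eta^2)\big).\tag{8}$$

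*Proof.* We have $\log(q/q^0)\in\mathcal S+r$ for some $r=O(\delta)$. For $\lambda\in[0,1]$, define $p(\lambda)=q^0e^{A\phi(\lambda)+(1-\lambda)r}$ by $A^\top p(\lambda)=A^\top q$. Then $p(0)=q$ and $p(1)=p$. Differentiation gives

$$(\log p)'=\big(A\Gamma^{-1}A^\top\operatorname{diag}(p)-\mathrm{Id}\big)r,$$

which is $O(\delta)$ by Lemma 3. This proves the first claim.

Next, move linearly from $q$ to $q^+$. By Lemma 2, along this path $\phi'=P\,\Gamma^{-1}A^\top(\eta_bY_b)_b$. While $p$ stays within a factor two of its starting value, $\|\Gamma^{-1}\|\le C\eta$, and hence $\|\phi'\|\le C\eta^2$. So $p$ changes by a factor $1+O(\eta^2)$ over the whole path. Integrating and applying Lemma 3 gives (8). ∎

### C. Confinement with Arbitrary Step Sizes

Both $z$ and $\phi$ move along finitely many fixed directions, with step sizes whose ratios are unbounded. An ordinary descent argument fails here, because the error in a fast direction can exceed the progress in a slow one. We instead compare partial minima over all subspaces spanned by the directions. The result is related in spirit to the boundedness of products of affine projections [15].

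Let $\mathcal V\subset\mathbb R^k$ be a finite set of unit vectors, and let $\mathcal W$ be the family of subspaces spanned by subsets of $\mathcal V$. Let $u$ be convex and bounded below, with $L$-Lipschitz gradient, and put $u_W(x)=\inf_{w\in W}u(x+w)$. Assume that there is a positive function $\chi$ such that, for all $x$, $W\in\mathcal W$ and $\theta>0$,

$$u(x)-u_W(x)\ge\theta\ \Longrightarrow\ \|\operatorname{Proj}_W\nabla u(x)\|\ge\chi(\theta).\tag{9}$$

**Lemma 5.** *There are $\delta,c,C>0$, depending only on $\mathcal V$, $L$ and $\chi$, with the following property. Suppose that, for $r$ less than a stopping time $\tau$, an adapted process satisfies*

$$x_{r+1}=x_r-\sum_vh_{r,v}G_{r,v}\,v,\qquad\big|\mathbb E_rG_{r,v}-\langle v,\nabla u(x_r)\rangle\big|\le\delta .$$

*Here $h_{r,v}\in[0,h]$ is known at time $r$, and $|G_{r,v}|\le B$ with $B\ge1$. Then, for $R\geq1$,*

$$\Pr\big[u(x_r)>u(x_0)+1\text{ for some }r\le\min(R,\tau)\big]\le CR\,e^{-c/(hB^2)}.$$

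*Proof.* We may assume that $hB^2$ is small, since otherwise the claim is trivial for large $C$.

Partial minimization preserves convexity and $L$-smoothness. The nonnegative function $u-u_W$ is thus $2L$-smooth, which gives

$$\|\nabla u-\nabla u_W\|\le2\sqrt{L(u-u_W)}.\tag{10}$$

Let $\varrho\le1$ be the smallest positive value of $\operatorname{dist}(v,W)$. Set $\theta_k=1/2$. For $j=k-1,\dots,0$, put $\chi_j=\varrho\,\chi(\theta_{j+1}/2)$ and choose $\theta_j\in(0,\theta_{j+1}/4]$ with $2\sqrt{L\theta_j}\le\chi_j/8$. Let $\delta=\min(1,\min_j\chi_j/8)$, and define

$$U_W=u_W+\theta_{\dim W},\qquad U=\max_WU_W,\qquad\lambda=\frac1{2|\mathcal V|hB^2}.$$

Then $u\le U\le u+1/2$. Call $W$ *active* at $x_r$ if $U_W\ge U-\theta_0$.

*Active subspaces.* Let $W$ be active, $j=\dim W$, and $v\in\mathcal V\setminus W$. Comparison with the zero subspace gives $u-u_W\le\theta_j$. By (10), $\|\nabla u-\nabla u_W\|\le\chi_j/8$.

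Comparison with $W'=W+\mathbb Rv$ gives

$$u-u_{W'}\ge\theta_{j+1}-\theta_j-\theta_0\ge\theta_{j+1}/2 .$$

Put $D_v=\langle v,\nabla u_W\rangle$. Since $\nabla u_W\perp W$, condition (9) yields

$$|D_v|=\operatorname{dist}(v,W)\,\|\operatorname{Proj}_{W'}\nabla u_W\|\ge\chi_j/2 .$$

Also $|\mathbb E_rG_v-D_v|\le\chi_j/4$. Hence $D_v\,\mathbb E_rG_v\ge D_v^2/2$.

Moves within $W$ do not change $u_W$. Let $X=\sum_{v\notin W}h_vG_vD_v$ and $S=\sum_{v\notin W}h_vD_v^2$. Smoothness and the lower bound on $|D_v|$ give, for small $hB^2$,

$$u_W(x_{r+1})-u_W(x_r)\le-X+\frac{LB^2}2\Big(\sum_{v\notin W}h_v\Big)^2\le-X+\frac S4 .$$

We have $\mathbb E_rX\ge S/2$ and $X^2\le|\mathcal V|hB^2S$. Hoeffding's lemma now gives

$$\mathbb E_re^{\lambda U_W(x_{r+1})}\le e^{\lambda U_W(x_r)} .$$

*Inactive subspaces.* Put $\Delta=u(x_r)-u_W(x_r)$. Then

$$U-U_W\ge\max(\theta_0,\Delta-\tfrac12)\ge\theta_0(1+\Delta)/2 .$$

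By (10), $|\langle v,\nabla u_W\rangle|\le2B+2\sqrt{L\Delta}$ for every $v$. One step therefore raises $u_W$ by at most $ChB^2(1+\Delta)\le(U-U_W)/2$. It follows that $U_W(x_{r+1})\le U(x_r)-\theta_0/2$.

*Conclusion.* Before $\tau$, the process $\Phi_r=\sum_We^{\lambda U_W(x_r)}$ satisfies

$$\mathbb E_r\Phi_{r+1}\le\big(1+|\mathcal W|e^{-\lambda\theta_0/2}\big)\Phi_r .$$

Moreover, $\Phi_r\ge e^{\lambda u(x_r)}$ and $\Phi_0\le|\mathcal W|e^{\lambda(u(x_0)+1/2)}$. For $R\le e^{\lambda\theta_0/2}$, the maximal inequality for nonnegative supermartingales bounds the probability by $|\mathcal W|e^{|\mathcal W|}e^{-\lambda/2}$. For larger $R$, the bound $Re^{-\lambda\theta_0/2}$ exceeds one. ∎

### D. Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* We may assume $\eta^0\le\varepsilon$, since otherwise (3) is trivial for large $C$. As every $a_b$ is positive, we can define

$$Z(\phi)=\eta^0+\sum_b\frac{a_b}{p_b}=\eta^0+\sum_ba_b\eta_b^0e^{-A_b\phi},\qquad u=\log Z .$$

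This is a log-sum-exp function whose exponent vectors $y_i$ are $0$ and the $-A_b^\top$. It is convex and bounded below, and its smoothness constant depends only on $A$.

We verify (9) uniformly in the coefficients. Let $\pi$ be the vector of terms of $Z$ divided by $Z$, so that $\nabla u=\sum_i\pi_iy_i$. Put $\epsilon=\|\operatorname{Proj}_W\nabla u\|$. Hoffman's theorem [16] states that the distance from a point to the solution set of a feasible system of linear inequalities is at most a constant times its violation. The constant is independent of the right-hand side. Apply it at the point $\pi$ to the system

$$0\le\pi'\le\pi,\qquad\sum_i\pi_i'\operatorname{Proj}_Wy_i=0,$$

which is feasible because $\pi'=0$ solves it. We obtain a solution with $\sum_i\pi'_i\ge1-C\epsilon$. For $w\in W$,

$$\frac{Z(\phi+w)}{Z(\phi)}\ge\sum_i\pi_i'\big(1+\langle y_i,w\rangle\big)\ge1-C\epsilon .$$

Thus (9) holds with $\chi(\theta)=(1-e^{-\theta})/C$. The quadratic $Q$ also satisfies (9) for the coordinate directions, because $Q-Q_W\le C\|\operatorname{Proj}_W\nabla Q\|^2$.

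Let $\tau$ be the first period start at which $Q>Q(z^0)+\varepsilon$ or $u>u(0)+1$. Before $\tau$, (7) gives $Q\le\frac52\varepsilon$, so $\rho=O(\sqrt\varepsilon)$. Lemma 4 then gives $\eta\le CZ\le C'\eta^0$. For small $\varepsilon_1$, Lemmas 2 and 4 apply to every period before $\tau$. We now use Lemma 5 twice.

*The loss.* Apply it to $z/\sqrt\varepsilon$ and $Q$, with $h=C\eta^0$ and $B=C/\sqrt\varepsilon$. By Lemma 2, the bias is $(o(\rho)+O(\eta))/\sqrt\varepsilon$, which is as small as required when $\varepsilon_1$ is small. The probability of stopping because of $Q$ within $T$ periods is at most $CTe^{-c\varepsilon/\eta^0}$.

*The scales.* Equation (8) has the required form with

$$h_v=P\omega_vZ\le C(\eta^0)^2,\qquad G_v=-\frac{\tilde\omega_v}{\omega_vZ}\sum_b(A_bv)\eta_bY_b .$$

Since $\eta_b\le CZ$, the $G_v$ are bounded. Lemmas 2 and 4 show that $\mathbb EG_v-\langle v,\nabla u\rangle\to0$ uniformly as $\varepsilon_1\to0$. The probability of stopping because of $u$ within $T$ periods is at most $CTe^{-c/(\eta^0)^2}$.

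Within a period that starts before $\tau$, $z$ moves by $O(\eta^0)$. Hence $Q\le3\varepsilon$ and $\eta^t\le C\eta^0$ throughout that period. By (7), $f\le f^*+4\varepsilon$, and (3) follows. ∎

*Proof of Proposition 1.* After step (6), the vector of log-norm ratios is orthogonal to $\mathcal S$. It is also within $O(\rho(\bar w)+\rho(w^0))$ of $\mathcal S$. Thus $\eta\le C\eta^0$ as long as $Q\le\frac52\varepsilon$, whatever the signs of the $a_b$.

Step (6) translates $z$ along $\mathcal S=\ker H$. Subtracting the accumulated translations changes neither $Q$ nor $Hz$. The first application of Lemma 5 above therefore applies unchanged and proves (3). ∎

### E. Proofs of Theorems 2 and 3

We first show that an effective learning rate of fixed size forces an excess loss of fixed size.

**Lemma 6.** *For every $\alpha\in(0,1)$ there is $R_0$ such that the following holds for all sufficiently small $\bar\eta$, with $\delta=\bar\eta^2$. Suppose a period starts with $\rho\le\delta$ and $\eta\in[\bar\eta/2,4\bar\eta]$. With probability at least $1-\alpha/2$, some aggregated model within $R_0$ periods has $\delta<\rho\le\delta_0$.*

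*Proof.* Consider a period starting at $x$ with $\rho\le\delta$ and $\eta\in[\bar\eta/4,8\bar\eta]$. Let $\hat g_b=\|x_b\|\bar g_b$ be the normalized gradient of its first round. That round moves $z$ by

$$z'-z=-(\eta_b\hat g_b)_b+O(\bar\eta^2).$$

Suppose $z'$ also has $\rho\le\delta$. Then $z'-z$ is within $2\delta$ of a vector $(s_b\hat w_b)_b$ with $s\in\mathcal S$ and $s=O(\bar\eta)$. All clients hold $x$, so Assumption 1 gives $\sum_bs_b\langle\hat g_b,x_b/\|x_b\|\rangle=0$. Since $x_b/\|x_b\|=\hat w_b+O(\delta)$, we get $\langle\hat g,z'-z\rangle=O(\delta)$. Therefore

$$\sum_b\eta_b\|\hat g_b\|^2\le C\bar\eta^2.\tag{11}$$

For the block attaining $\eta$, the vector $\hat g_b$ is bounded and its variance is bounded below. Hence $\|\hat g_b\|\ge c$ with probability at least $c$. On this event, (11) fails for small $\bar\eta$. Each such period thus reaches $\rho>\delta$ with probability at least $c$.

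Choose $R_0$ with $(1-c)^{R_0}\le\alpha/2$. By Lemma 2, for small $\bar\eta$, the rate $\eta$ changes by at most a factor two during these trials. The first model with $\rho>\delta$ has $\rho\le\delta+C\bar\eta\le\delta_0$. ∎

Fix a small $\bar\eta$ and put $\delta=\bar\eta^2$. By (7), the condition $\delta<\rho\le\delta_0$ implies $f\ge f^*+\varepsilon_0$ with $\varepsilon_0=c\delta^2$. It remains to reach this condition, or the hypothesis of Lemma 6, in polynomial time with probability at least $1-\alpha/2$.

*Proof of Theorem 2.* Let $b$ be the supercritical block and let $\eta_{\rm rest}=\max_{b'\ne b}\eta_{b'}$. Define

$$\mu=\eta_bA_b\Gamma(p)^{-1}A_b^\top=\eta_b\sum_v\omega_v(A_bv)^2,$$

$$\nu=\max\Big(\frac{\eta_{\rm rest}}{\eta_b},\ \max_{v:A_bv=0}\frac{\omega_v\eta_{\rm rest}}{\mu}\Big).$$

Here $\mu$ is the speed at which block $b$ changes its own scale, and $\nu$ measures the competing effects.

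*Step 1: the start.* For every large $\Lambda$, we construct a start with $\eta_b^0=\eta^0$ and $\nu\le C/\Lambda$. All its effective rates will be at least $c\eta^0\Lambda^{-C}$.

(a) Start at $w^*$, with rates chosen so that $\eta_{b'}^0=\eta^0/\Lambda$ for $b'\ne b$. Since $A_b\neq0$, we have $\mu\ge c(\eta^0)^2/\Lambda$. If $A_bv=0$, then $\omega_v\le1/(v^\top\Gamma v)\le C\eta^0/\Lambda$. Hence $\nu\le C/\Lambda$.

(b) Block $b$ is not in the top tier. It is therefore an edge $i\to j$ into a hidden layer $l$, and layer $l+1$ is also hidden. Define $\psi$ as follows.

- Set $\psi_j=-3$.
- If $i$ is hidden, set $\psi_i=1$.
- If $i$ is the ground and $l\ge2$, set $\psi=-1$ on layer $l-1$.
- Set $\psi=0$ at all other nodes.

Multiply each block $i'\to j'$ of $w^*$ by $\Lambda^{(\psi_{j'}-\psi_{i'})/2}$, and choose $\gamma$ so that $\eta_b^0=\eta^0$. Then $p_{i'\to j'}$ is comparable to $\Lambda^{\psi_{j'}-\psi_{i'}}/\gamma$. Block $b$ has the strictly smallest exponent, so $\eta_{\rm rest}\le C\eta_b/\Lambda$.

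The edges with nonnegative exponent connect every node to the ground. A node with $\psi\ge0$ uses its edge from the ground, and $j$ uses an outgoing edge. A node with $\psi=-1$ uses its edge to another neuron of layer $l$. Consequently $\Gamma\succeq(c/\gamma)\mathrm{Id}$, and $\omega_v\le C\gamma$ for all $v$.

Let $s\in\mathcal S$ be induced by the indicator of the set consisting of $j$ and all of layer $l+1$. Then $s_b=1$, and every edge in the support of $s$ has nonpositive exponent. By Cauchy–Schwarz,

$$A_b\Gamma^{-1}A_b^\top\ge\frac{s_b^2}{\sum_{b'}p_{b'}s_{b'}^2}\ge c\gamma .$$

Thus $\mu\ge c\gamma\eta_b$, and again $\nu\le C/\Lambda$.

*Step 2: the drift.* Put $y=-\log p_b$. Suppose $\rho\le\delta$, $y<\log\bar\eta$ and $\nu\le\bar\eta$. Then $\eta=\eta_b\le2\bar\eta$. Since $\mathcal V$ is finite, $\omega_v\eta_b\le C\mu$ whenever $A_bv\ne0$. Equation (8) gives

$$\|\phi^+-\phi\|\le C_1\mu,\qquad y^+-y=-P\mu\big(Y_b+O(\bar\eta)\big),\qquad\mu\le C\bar\eta^2.\tag{12}$$

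Because $a_b<0$, Hoeffding's lemma gives a constant $c_1>0$ such that, for small $\bar\eta$,

$$\mathbb E\,e^{-(y^+-y)}\le e^{-c_1\mu}.\tag{13}$$

*Step 3: growth.* Let $\Sigma_r$ be the sum of $\mu$ over the first $r$ periods. Let $\tau$ be the first period start at which

$$\rho>\delta,\qquad\text{or}\qquad y\ge\log\bar\eta,\qquad\text{or}\qquad\Sigma_r>\frac2{c_1}\log\frac1{\eta^0}.$$

As long as (12) has held, $\|\phi\|\le C_1\Sigma_r\le C\log(1/\eta^0)$. By Lemmas 3 and 4, whenever $\rho\le\delta$, this implies $\nu\le(\eta^0)^{-C_2}/\Lambda$, where $C_2$ does not depend on $\Lambda$. Take $\Lambda=(\eta^0)^{-C_2-1}$. By induction, $\nu\le\eta^0\le\bar\eta$, so (12) and (13) hold in every period before $\tau$.

The same bound on $\phi$ keeps $\mu$ above a fixed power of $\eta^0$. Hence $\tau$ is at most polynomial in $1/\eta^0$.

By (13), $\exp(y_0-y_r+c_1\Sigma_r)$ is a supermartingale up to $\tau$. We have $y_0=\log\eta^0$ and $y_\tau\le0$. By Markov's inequality, the third stopping condition has probability at most $\eta^0\le\alpha/2$.

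Under the first stopping condition, $\delta<\rho\le\delta+C\bar\eta\le\delta_0$. If only the second holds, then $\eta=\eta_b\in[\bar\eta/2,4\bar\eta]$, and Lemma 6 applies. This proves (4). ∎

*Proof of Theorem 3.* Put $K=1/\min_b\eta_b^0$. Let $\tau$ be the first period start with $\rho>\delta$ or $\eta\ge\bar\eta$.

Since $\mathcal S$ contains no nonzero nonnegative vector, separating it from the probability simplex gives a strictly positive vector $\pi\perp\mathcal S$. The quantity $\sum_b\pi_b\log q_b$ is invariant under rescaling, so on $\mathcal U$ it stays within $O(1)$ of its initial value. Up to $\tau$, every $q_b$ is at least one. Therefore $q_b\le CK^{k_1}$ for all $b$, with a fixed exponent $k_1$.

For small $\bar\eta$, Lemma 2 and the sign condition give, before $\tau$,

$$\mathbb E\langle s,q^+-q\rangle\le-c\min_b\eta_b\le-c'K^{-k_1}.$$

Since $|\langle s,q\rangle|\le CK^{k_1}$ up to $\tau$, optional stopping gives $\mathbb E\tau\le CK^{2k_1}$. Hence

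$$\Pr[\tau>K^{2k_1+1}]\le C/K\le C\bar\eta\le\alpha/2 .$$

At $\tau$, either $\delta<\rho\le\delta_0$ or Lemma 6 applies. ∎
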